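# Blind Parameter Learning in Mixtures of Convolution Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for exactly learning a uniform mixture of Poisson, binomial, chi-squared or negative binomial distributions assume that the learner knows the base law whose convolution powers are mixed. We ask whether this knowledge is needed. Suppose the exponents form a subset of $\{0,\dots,N\}$ whose maximum exceeds a constant, and the base law is an arbitrary unknown distribution on $[0,1]$ with variance bounded below. We show that $\exp(O(N^{1/3}\log^{2/3}N))$ samples determine the exponents exactly, up to an unavoidable common factor. For base laws on a fixed lattice in $[0,1]$ the bound improves to $\exp(O(N^{1/3}))$, which is optimal even when the base law is known. If the base law only has exponential tails, identifiability fails. The first sample bound nevertheless narrows the exponentially many candidates to a list of polynomial size, and a list of at least linear size is necessary.

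## 1 Introduction

Several classical families of distributions consist of the convolution powers of a single law. The binomial, negative binomial, Poisson and chi-squared distributions with integer parameter $n$ are sums of $n$ independent Bernoulli, geometric, $\mathrm{Poi}(1)$ and $\chi^2(1)$ variables. A uniform mixture from any of these families has the form
$$\mathcal M(A,\nu)=\frac1{|A|}\sum_{n\in A}\nu^{*n},\qquad \emptyset\ne A\subseteq\{0,1,\dots,N\}.$$
We call $\nu$ the *base law*. Krishnamurthy, Mazumdar, McGregor and Pal (2020) proved that, for each of these base laws, $\exp(O(N^{1/3}))$ samples identify $A$. Their method builds on work in trace reconstruction (De et al., 2017; Nazarov and Peres, 2017). It constructs from $\nu$ a statistic with mean $z^n$ under $\nu^{*n}$, so that the difference of two mixtures becomes a polynomial with coefficients in $\{0,\pm1\}$. For binomials their bound is optimal (Krishnamurthy et al., 2019, Theorem 9).

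We ask whether $A$ can be learned *blindly*, with $\nu$ unknown and not confined to a parametric family. Each observation is then the total size of a random number of units, and neither the law of the number nor the law of the size is given. A classical example of such data is the quantal model of synaptic transmission (del Castillo and Katz, 1954).

The closest earlier work fixes one of the two unknowns or treats a very small model. In *decompounding*, the law of the number of summands is known and $\nu$ is estimated (Buchmann and Grübel, 2003; Bøgsted and Pitts, 2010; Belomestny et al., 2024). Estimating $n$ from a single $\mathrm{Bin}(n,p)$ with unknown $p$ is a classical and unstable problem (Olkin et al., 1981; DasGupta and Rubin, 2005). For bounded base laws, exact equality of two mixtures is an instance of the equation $P(f)=Q(g)$ in polynomials $P,Q$ and entire functions $f,g$. Pakovich (2010) classified its solutions, but that classification does not address approximate equality. We know of no earlier sample complexity bound for the blind problem.

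### 1.1 Overview of results

Fix $0<\eta\le 1/4$ and an integer $d\geq1$. We consider three classes of base laws.

- $\mathcal E_\eta$ consists of the laws of real random variables $\xi$ with $\mathbb E\xi\ge\eta$ and $\mathbb Ee^{\eta|\xi|}\le1/\eta$.
- $\mathcal B_\eta\subset\mathcal E_\eta$ consists of the laws on $[0,1]$ with variance at least $\eta$.
- $\mathcal B_{\eta,d}\subset\mathcal B_\eta$ consists of those supported on $\{0,1/d,\dots,1\}$.

Each of the four base laws above lies in $\mathcal E_\eta$ for small $\eta$. Table 1 lists our guarantees. The learner is told $N$ and the class, but not the number of components.

| Unknown base law | Output | Sample complexity | Theorem |
|---|---|---|---|
| Bernoulli or geometric, $p\in[\eta,1-\eta]$ | $A$ | $\exp(O(N^{1/3}))$ | 13 |
| Any law in $\mathcal B_{\eta,d}$ | $A/\gcd(A)$ | $\exp(O(N^{1/3}))$ | 8 |
| Any law in $\mathcal B_\eta$ | $A/\gcd(A)$ | $\exp(O(N^{1/3}\log^{2/3}N))$ | 8 |
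| Any law in $\mathcal E_\eta$ | list of $N^{O(\log N)}$ sets | $\exp(O(N^{1/3}))$ | 1 |
| Any law in $\mathcal E_\eta$ | list of $N^{O(1)}$ sets | $\exp(O(N^{1/3}\log^{2/3}N))$ | 1 |

*Table 1: Guarantees for blind learning. Row 1 assumes $0\notin A$. Rows 2 and 3 assume that $\max A$ exceeds a constant.*

Both qualifications in rows 2 and 3 are needed, because
$$\mathcal M(2A,\nu)=\mathcal M(A,\nu*\nu)\qquad\text{and}\qquad\mathcal M(\{0,1\},\nu)=\mathcal M\big(\{1\},\tfrac12(\delta_0+\nu)\big).$$
We call $A$ and $B$ *proportional* if $q_1A=q_2B$ for some positive integers $q_1,q_2$.

Lists are needed in the last two rows: within $\mathcal E_\eta$, a single distribution can arise from $\lfloor N/2\rfloor$ pairwise non-proportional sets. The exponent $1/3$ cannot be lowered in rows 2–5, or for Bernoulli base laws (Theorem 2).

We do not know whether the factor $\log^{2/3}N$ can be removed. Our estimators are not computationally efficient, and our proofs do not give explicit constants.

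### 1.2 Our techniques

We compare the moment generating functions of two mixtures after factoring out the largest component of each. If the mixtures are close, the ratio of two power series with $0/1$ coefficients must be close to $e^{\psi}$, where $\psi$ records the difference between the base laws. The function $\psi$ is unknown, but it is holomorphic in a fixed disc about the origin.

Our first argument is local. Suppose the two sets, read downward from a common maximum, first differ at a large depth $J$. The difference of their power series is then much larger within distance $J^{-1/2}$ of the origin than it is slightly farther out. A holomorphic function of moderate size cannot behave in this way. Hence no change of base law can hide a deep discrepancy, and the top $O(\log N)$ positions of $A$ determine the rest.

Our second argument is global, and excludes shallow discrepancies when the base laws are bounded. Their generating functions are then entire, which lets us continue the logarithmic derivative of the ratio, approximately, across the whole unit circle. Its coefficients are integers, so a long block of them must vanish. This tension between integrality and continuation is familiar from the Pólya–Carlson theorem (Carlson, 1921). A classical congruence for Euler products shows that such a block can only precede the first discrepancy.

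Throughout, $c$ and $C$ denote positive constants that may change from line to line and may depend on $\eta$ and $d$. When we argue along a sequence of instances, they may depend on the sequence but not on its index.

## 2 List Learning via Moment Generating Functions

This section treats base laws with exponential tails. There are three steps.

1. We turn closeness of two mixtures into an approximate identity on a fixed interval.
2. We show that this identity is impossible when the sets differ but agree near their common maximum.
3. We return all sets that are consistent with the empirical distribution function.

**Theorem 1 (List learning).** *Let $1\le\tau\le\log N$. There is an estimator that, given $\exp(O((\tau^2N)^{1/3}))$ samples from $\mathcal M(A,\nu)$ with $A\subseteq\{0,\dots,N\}$ and $\nu\in\mathcal E_\eta$ unknown, returns a list of $\exp(O(\tau^{-1}\log^2N))$ sets that contains $A$ with probability at least $1-e^{-N}$.*

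The last two rows of Table 1 are the cases $\tau=1$ and $\tau=\log N$. The following complement is proved in the appendix.

**Theorem 2 (Limits of blind learning).**

*(a) If $\eta$ is below an absolute constant, then for every $N\geq2$ there are laws $\nu_a\in\mathcal E_\eta$, indexed by the integers $N/2\le a<N$ and each with variance at least $\eta$, such that all the mixtures $\mathcal M(\{a,a+1\},\nu_a)$ coincide.*

*(b) Suppose $\nu$ is known to be $\mathrm{Bernoulli}(1/2)$. If an estimator uses at most $\exp(cN^{1/3})$ samples and its list contains each true $A$ with probability at least $2/3$, then it needs lists of size $2^{\Omega(N)}$.*

### 2.1 Kolmogorov Distance and Generating Functions

We use two standard facts about the propagation of smallness. The first is the two-constants theorem (see Ransford, 1995). The second follows from Hadamard's three-circles theorem via the Joukowski map.

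**Lemma 3.** *Let $f$ be holomorphic with $|f|\le M$ on a domain $\Omega$, and let $|f|\le\varepsilon\le M$ on a segment $I\subset\Omega$ of length $\sigma>0$.*

*(a) On each compact $K\subset\Omega$ we have $|f|\le\varepsilon^\kappa M^{1-\kappa}$, where $\kappa>0$ depends only on $(\Omega,I,K)$ up to similarity.*

*(b) Fix $k$. If $\Omega$ contains all points within distance $\varrho\sigma$ of $I$, then within distance $k\sigma$ of $I$ we have $|f|\le\varepsilon^{1-\gamma}M^\gamma$, where $\gamma=O_k(1/\log\varrho)$ as $\varrho\to\infty$.*

Let $S_1\sim\mathcal M(A,\nu_1)$ and $S_2\sim\mathcal M(B,\nu_2)$ with $\nu_1,\nu_2\in\mathcal E_\eta$. Let $d_K$ be the supremum distance between their distribution functions. Put $a=\max A$ and $b=\max B$. *Whenever we compare two mixtures, we take $N=\max(a,b)$.* We call the pair *$t$-close*, for $1\le t\le\log^2N$, if
$$d_K\le e^{-L},\qquad L=(t^2N)^{1/3}.$$

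Let $U,V$ be the moment generating functions of $\nu_1,\nu_2$, and let $\mu_1,\mu_2$ be their means. There are $\rho,C_1>0$, depending only on $\eta$, such that $\log U$ is holomorphic on $|s|\le4\rho$ with
$$|\log U(s)-\mu_1s|\le C_1|s|^2,\tag{1}$$
and likewise for $V$. We may assume $4\rho C_1\le\eta$. On the disc $\mathcal D=\{|s-\rho|\le\rho\}$ we have $|s|^2\le2\rho\operatorname{Re}s$, and hence
$$\log|U(s)|,\ \log|V(s)|\ \ge\ \tfrac\eta2\operatorname{Re}s\ \ge\ c|s|^2.\tag{2}$$

Let $P_A(u)=\sum_{n\in A}u^{a-n}$ and $P_B(u)=\sum_{n\in B}u^{b-n}$. Both have constant term $1$. Define
$$\alpha=P_A(1/U),\qquad\beta=P_B(1/V),\qquad\lambda=\log\frac{|A|}{|B|},\qquad\psi=\lambda+b\log V-a\log U,$$
so that
$$\mathbb Ee^{sS_1}-\mathbb Ee^{sS_2}=\frac{U^a}{|A|}\,(\alpha-e^\psi\beta).\tag{3}$$
The factor $e^\psi$ may be exponentially large in $N$, so we remove it by differentiating. Set
$$R=\alpha'\beta-\alpha\beta'-\psi'\alpha\beta,\qquad M=2+\max_{|s|\le2\rho}|\psi'(s)|\le CN.$$

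**Lemma 4.** *There is $c_1=c_1(\eta)>0$ such that the following hold for every $t$-close pair with $N$ large, where $r=c_1\sqrt{L/N}$.*

*(a) $|\mathbb Ee^{sS_1}-\mathbb Ee^{sS_2}|\le e^{-L/3}$ for purely imaginary $s$ with $|s|\le r$.*

*(b) $|R(s)|\le CMe^{-ct/s}$ for $s\in[r,\rho]$.*

*(c) $|\log\alpha(s)-\log\beta(s)-\psi(s)|\le CMe^{-ct/\max(s,r)}$ for $s\in[0,\rho]$.*

**Proof.** Choose $c_1$ so that $C_1N(4r)^2\le L/100$, and note that $Lr=c_1t$. The claims are symmetric in the two mixtures, so assume $m:=a\mu_1\ge b\mu_2$.

Let $\Theta(z)=\Pr(S_1>z)-\Pr(S_2>z)$. Markov's inequality, together with (1) at $s=\pm4r$, gives
$$|\Theta(z)|\le\exp\big(L/100-4r\operatorname{dist}(z,[0,m])\big).$$
Taking the geometric mean with the bound $|\Theta|\le e^{-L}$ yields
$$|\Theta(z)|\le\exp\big(-0.49L-2r\operatorname{dist}(z,[0,m])\big).$$
Therefore, on the half-disc $|s|\le r$, $\operatorname{Re}s\ge0$,
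$$|\mathbb Ee^{sS_1}-\mathbb Ee^{sS_2}|=\Big|s\int e^{sz}\Theta(z)\,dz\Big|\le(rm+2)e^{-0.49L+m\operatorname{Re}s}\le e^{-L/3+m\operatorname{Re}s}.$$
This proves (a). By (1) and (3), the function $E=\alpha-e^\psi\beta$ satisfies $|E|\le e^{-L/4}$ on the half-disc. Since $\alpha\ge1$ on $[0,r]$, this proves (c) on that interval.

For (b) we use a tangent disc, as Borwein and Erdélyi (1997) do. Substituting $\alpha=E+e^\psi\beta$ gives $R=E'\beta-E\beta'-\psi'E\beta$. Let $\Gamma$ be the part of $\partial\mathcal D$ where $r/4\le|s|\le r/2$. Its points are at distance at least $cr^2$ from the boundary of the half-disc, and $\beta,\beta',\psi'$ are bounded there by $N^{O(1)}$. Cauchy's estimate for $E'$ thus gives $|R|\le e^{-L/5}$ on $\Gamma$.

On all of $\mathcal D$, (2) gives $|\alpha|,|\beta|\le C|s|^{-2}$ and $|\alpha'|,|\beta'|\le C|s|^{-4}$. Hence $|s^6R(s)|\le CM$ on $\mathcal D$. Seen from $s\in[r,\rho]$, the Poisson kernel of $\mathcal D$ at $\zeta\in\Gamma$ is
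$$\frac{s(2\rho-s)}{2\pi\rho|\zeta-s|^2}\ge\frac1{8\pi s},$$
so $\Gamma$ has harmonic measure at least $cr/s$. Subharmonicity gives $|s^6R(s)|\le CMe^{-cLr/s}$. The factor $s^{-6}$ is absorbed by decreasing $c$, which proves (b).

Finally, $(\log\alpha-\log\beta-\psi)'=R/(\alpha\beta)$, and $\alpha,\beta\ge1$ on $[r,\rho]$. Integrating from $r$ completes (c). ∎

### 2.2 Distance Between Mixtures

We need two lower bounds for polynomials with restricted coefficients.

**Lemma 5 (Borwein and Erdélyi, 1997; Borwein, Erdélyi and Kós, 1999).** *Let $D$ be a polynomial with coefficients in $\{0,\pm1\}$ and $D(0)\ne0$. For all $\ell\ge1$,*
$$\max_{|\varphi|\le1/\ell}|D(e^{i\varphi})|\ge e^{-C\ell}\qquad\text{and}\qquad\max_{1-1/\ell\le u\le1}|(1-u)D(u)|\ge e^{-C\ell}.$$

The second paper proves that every holomorphic $f$ with $|f(u)|\le1/(1-|u|)$ on the unit disc satisfies $|f(0)|^{C\ell}\le e^{C\ell}\sup_{[1-1/\ell,1)}|f|$. The second bound above is the case $f=(1-u)D/2$.

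A *collapsing sequence* is a sequence of $t$-close pairs in which $N\to\infty$ and $t\to\infty$. Given fixed positive integers $q_1,q_2$, we write
$$P(u)=P_A(u^{q_1}),\qquad Q(u)=P_B(u^{q_2}),\qquad J=\text{the order of vanishing of }P-Q\text{ at }0,\tag{4}$$
with $J=\infty$ if $P=Q$.

**Lemma 6.** *Suppose that, along a collapsing sequence, $q_1a=q_2b$ and $\log M=o(\min(J,\sqrt{tJ}))$. Then eventually $q_1A=q_2B$.*

**Proof.** Suppose instead that $J<\infty$ along a subsequence. Since $M\ge2$, the hypothesis implies $J\to\infty$. Put $n=q_1a=q_2b\asymp N$, $x=(\log U)/q_1$ and $y=(\log V)/q_2$. Then
$$\alpha=P(e^{-x}),\qquad\beta=Q(e^{-y}),\qquad\psi=\lambda+n(y-x).$$
For $s\in[0,\rho]$ we have $x,y\asymp s$. By the mean value theorem,
$$\log Q(e^{-y})-\log Q(e^{-x})=-\vartheta\,n(y-x),\qquad0\le\vartheta\le\min\Big(1,\frac C{Ns^2}\Big).$$
Indeed, $\vartheta n$ is a weighted mean of the exponents of $Q$, and it is at most $\sum_jje^{-cjs}$. So Lemma 4(c) becomes
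$$F(s):=\log\frac{P(e^{-x})}{Q(e^{-x})}=(1-\vartheta)\psi+\vartheta\lambda+O\big(Me^{-ct/\max(s,r)}\big).\tag{5}$$
Lemma 4(c) also gives $|\psi(\rho)|\le CM$, and hence $|\psi|\le CM$ on $|s|\le2\rho$.

*Choice of scale.* Let $\ell=\min(\sqrt J,N^{1/3})$. Both $\ell$ and $\log M$ are $o(\min(\ell^2,\ell\sqrt t))$. We can therefore choose $T$ with
$$\ell+\log M=o(T),\qquad T=o(\min(\ell^2,\ell\sqrt t)).$$
Set $\sigma=T/\ell^2$, so that $\sigma\to0$ and $\sigma\ell\to\infty$. Since $t/\sigma\ge T$ and $L\ge\ell\sqrt t\ge T$, the error term in (5) is at most $e^{-cT}$ on $[0,2\sigma]$.

*The function $\psi$ is small.* On $[\sigma,2\sigma]$ we have $\vartheta\le N^{-1/3}$ and
$$|F|\le|(P-Q)(e^{-x})|\le Ce^{-cJ\sigma}/\sigma\le e^{-cT}.$$
By (5), on this interval $|\psi|\le\varepsilon:=4\max(e^{-cT},N^{-1/3}|\lambda|)$. Lemma 3(b) gives
$$|\psi(s)|\le\varepsilon\,(CM/\varepsilon)^{o(1)}\qquad(|s|\le\sigma).$$
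Suppose the second term attains the maximum in $\varepsilon$. Then $\lambda\ne0$, so $|\lambda|\ge1/(N+1)$ and $M/\varepsilon\le N^{O(1)}$. Since $\psi(0)=\lambda$, we get $|\lambda|\le N^{-1/3+o(1)}|\lambda|$, which is impossible. Thus the first term attains the maximum, and
$$|\lambda|\le e^{-cT},\qquad|\psi(s)|\le e^{-cT}\quad(|s|\le\sigma).\tag{6}$$

*Case 1: $J\le N^{2/3}$, so that $J=\ell^2$.* By (5) and (6), $|F|\le e^{-cT}$ on all of $[0,\sigma]$. As $s$ ranges over this interval, $u=e^{-x}$ covers $[1-1/\ell,1]$. There $(1-u)Q(u)\le1$ and $u^J\ge e^{-2\ell}$. Hence $D=(P-Q)/u^J$ satisfies
$$|(1-u)D(u)|\le e^{2\ell}|e^F-1|\le2e^{2\ell-cT}.$$
Since $T/\ell\to\infty$, this contradicts Lemma 5.

*Case 2: $J>N^{2/3}$, so that $\ell=N^{1/3}$.* Now (6) forces $\lambda=0$ and gives $n|y-x|\le e^{-cT}$ on $|s|\le\sigma$. Let
$$H(z)=\sum_{j\in q_1A}z^j-\sum_{j\in q_2B}z^j,$$
a nonzero polynomial with coefficients in $\{0,\pm1\}$. For imaginary $s$ with $|s|\le2/\ell\le\min(r,\sigma)$, both $x$ and $y$ have nonpositive real part. By Lemma 4(a),
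$$|H(e^{x})|\le|A|\,e^{-L/3}+|B|\,n|y-x|\le e^{-cT}.$$

We transfer this bound to the unit circle. Let $\varphi$ be real with $|\varphi|\le\eta/(q_1\ell)$, and put $s_0=i\varphi q_1/\mu_1$. By (1), the equation $x(s)=i\varphi$ has a solution within $C_2/\ell^2$ of $s_0$, for some constant $C_2$. On the disc of radius $2C_2/\ell^2$ about $s_0$ we have $\operatorname{Re}x\le C/\ell^2$, so
$$|H(e^x)|\le(n+1)e^{Cn/\ell^2}\le e^{C\ell}.$$
On the vertical diameter of this disc, $|H(e^x)|\le e^{-cT}$. Lemma 3(a) gives $|H(e^{i\varphi})|\le e^{C\ell-cT}$. This contradicts Lemma 5, applied to $H$ divided by its lowest power of $z$. ∎

**Theorem 7 (Separation of sets with a common top).** *There is $C_0=C_0(\eta)$ with the following property. Let $A\ne B$ have the same maximum $N\ge C_0$, and let $1\le\tau\le\log N$. If $A$ and $B$ agree on $[N-C_0\tau^{-1}\log^2N,\,N]$, then for all $\nu_1,\nu_2\in\mathcal E_\eta$,*
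$$d_K\big(\mathcal M(A,\nu_1),\mathcal M(B,\nu_2)\big)\ge\exp\big(-C_0(\tau^2N)^{1/3}\big).$$

**Proof.** Counterexamples with $C_0\to\infty$ form a collapsing sequence with $t=\min(C_0^{3/2}\tau,\log^2N)\ge\tau$. Take $q_1=q_2=1$. Then $J\ge C_0\log N$ and $tJ\ge C_0\log^2N$, while $\log M=O(\log N)$. Lemma 6 gives $A=B$, a contradiction. ∎

### 2.3 Parameter Learning

Given $\delta>0$, take $O(N/\delta^2)$ samples. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution is within $\delta/3$ of the truth in $d_K$ with probability at least $1-e^{-N}$. Call $B\subseteq\{0,\dots,N\}$ *consistent* if, for some base law $\nu$ in the class, $\mathcal M(B,\nu)$ is within $\delta/3$ of the empirical distribution. On the event above the true set is consistent. Any two consistent sets yield mixtures at distance less than $\delta$.

**Proof of Theorem 1.** Let $\delta=\exp(-C_0(\tau^2N)^{1/3})$ and return all consistent sets. To those with maximum $a\ge C_0$, apply Theorem 7 with $a$ and $\min(\tau,\log a)$ in place of $N$ and $\tau$. Each such set is determined by $a$ and its intersection with $[a-C_0\tau^{-1}\log^2N,\,a]$. The list therefore has at most $2^{C_0+1}+N2^{C_0\tau^{-1}\log^2N}$ members. ∎

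## 3 Exact Learning via Analytic Continuation

Theorem 2(a) shows that a change of base law can hide a discrepancy near the maximum. We now show that this is impossible for bounded base laws. The plan is as follows.

- We show that $U$ and $V$ are nearly powers of one function $W$.
- We use $W$ to continue the logarithmic derivative of $P/Q$ across the unit circle, and deduce that a block of its coefficients vanishes.
- We conclude that $J\to\infty$, and apply Lemma 6.

**Theorem 8 (Learning with a bounded base law).** *There is a constant $N_0$ such that the following holds whenever $N_0\le\max A\le N$. If $\nu\in\mathcal B_\eta$ is unknown, then $\exp(O(N^{1/3}\log^{2/3}N))$ samples from $\mathcal M(A,\nu)$ identify $A/\gcd(A)$ with probability at least $1-e^{-N}$. If $\nu\in\mathcal B_{\eta,d}$, then $\exp(O(N^{1/3}))$ samples suffice.*

The main step is the next lemma.

**Lemma 9.** *Consider a collapsing sequence in which either*

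*(i) the base laws lie in $\mathcal B_\eta$ and $t/\log N\to\infty$, or*

*(ii) the base laws lie in $\mathcal B_{\eta,d}$.*

*Then there are fixed $q_1,q_2$ such that, along a subsequence, $q_1a=q_2b$, $J\to\infty$ and $M=O(1)$.*

**Proof of Theorem 8.** We claim that there is a constant $C_0$ with the following property. Any two non-proportional sets with $N=\max(a,b)\ge C_0$ satisfy
$$d_K\ge\exp(-C_0N^{1/3}\log^{2/3}N)\ \text{ over }\mathcal B_\eta,\qquad d_K\ge\exp(-C_0N^{1/3})\ \text{ over }\mathcal B_{\eta,d}.$$
Otherwise, counterexamples with $C_0\to\infty$ form a collapsing sequence of type (i) or (ii). Lemmas 9 and 6 then make the sets proportional along a subsequence, a contradiction.

Both bounds decrease with $N$. With the corresponding $\delta$ in Section 2.3, every consistent set $B$ is proportional to $A$, and we return $B/\gcd(B)$. ∎

We now prove Lemma 9, passing to subsequences freely.

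**Bounding $\psi'$ in the plane.** The function
$$Z=\psi'UV=bUV'-aU'V$$
is entire, and $|Z(s)|\le2Ne^{2|s|}$. This extends $\psi'$ and $R$ meromorphically to $\mathbb C$. Let $I=[\rho/2,\rho]$. By Lemma 4(b),
$$|\psi'|=\Big|\frac{\alpha'}\alpha-\frac{\beta'}\beta-\frac R{\alpha\beta}\Big|\le C+CMe^{-ct}\quad\text{on }I.\tag{7}$$

In case (i), put $\Lambda=N$. In case (ii), $Z$ is a polynomial of degree at most $2d$ in $e^{s/d}$. All norms on this finite-dimensional space are equivalent, so (7) gives $M\le C+CMe^{-ct}$. Thus $M=O(1)$ and $Z$ is locally bounded, and we put $\Lambda=t$. In both cases
$$\Lambda\to\infty,\qquad\Lambda\le N,\qquad\log\Lambda=o(t),$$
and $Z$ is $O(\Lambda)$ on compact sets and $O(1)$ on $I$. Applying Lemma 3(b) on arbitrarily large discs, we obtain, for every fixed $\kappa\ge0$,
$$Z=O(\Lambda^{-\kappa})\text{ on }I\quad\Longrightarrow\quad|Z|\le\Lambda^{-\kappa+o(1)}\text{ on compact sets}.\tag{8}$$
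In particular, $|Z|\le\Lambda^{o(1)}$ on compact sets.

**Finding a common root.** The class $\mathcal B_\eta$ is weakly compact. We may therefore assume that $U\to U_\infty$ and $V\to V_\infty$ locally uniformly, where the limits are generating functions of laws in $\mathcal B_\eta$. We may also assume $a/N\to a_\infty$ and $b/N\to b_\infty$. Since $Z/N\to0$,
$$a_\infty U_\infty'/U_\infty=b_\infty V_\infty'/V_\infty.$$
As $\max(a_\infty,b_\infty)=1$, evaluating at $0$ shows that both numbers are positive.

The function $U_\infty$ has a zero. Otherwise Hadamard's factorization theorem would give $U_\infty(s)=e^{\mu s}$, a law of variance zero. Let $m_1$ be the multiplicity of this zero. Comparing residues, $V_\infty$ vanishes at the same point with multiplicity $m_2=m_1a_\infty/b_\infty$. Write $m_1/m_2=q_1/q_2$ in lowest terms. Then $U_\infty^{q_2}=V_\infty^{q_1}$. Integrating $\psi'$ around a small circle about the zero gives, eventually,
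$$m_2b-m_1a=\frac1{2\pi i}\oint\frac Z{UV}\,ds.\tag{9}$$
Hence $|q_1a-q_2b|\le\Lambda^{o(1)}$. It follows that, locally uniformly away from the zeros of $U_\infty$,
$$q_1\frac{V'}V-q_2\frac{U'}U=\frac{q_1}b\psi'+\frac{q_1a-q_2b}b\,\frac{U'}U=O(\Lambda^{-1/2}).$$
Integrating from $0$ yields $V^{q_1}/U^{q_2}=1+O(\Lambda^{-1/2})$ in the same sense.

Choose integers $k_1,k_2$ with $k_1q_1+k_2q_2=1$, and put $W=U^{k_1}V^{k_2}$. Then, again away from the zeros of $U_\infty$,
$$W^{q_1}=U\big(1+O(\Lambda^{-1/2})\big),\qquad W^{q_2}=V\big(1+O(\Lambda^{-1/2})\big).\tag{10}$$
The limit $W_\infty$ satisfies $W_\infty^{q_1}=U_\infty$ and $W_\infty^{q_2}=V_\infty$, so it is entire and of exponential type.

**Lemma 10.** *The set $\Omega=\{|W_\infty|>1\}$ is connected and contains the positive real axis. The function $W_\infty$ takes every value $z$ with $|z|\ge1$.*

**Proof.** We have $|U_\infty|\le1$ for $\operatorname{Re}s\le0$, and $U_\infty(s)>1$ for $s>0$. A component of $\Omega$ that misses the positive axis therefore lies in an open quadrant. The function equal to $\log|U_\infty|$ on that component and to $0$ elsewhere is subharmonic, is at most $|s|$, and vanishes on both axes. The Phragmén–Lindelöf principle for a quadrant makes it nonpositive, a contradiction.

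If $W_\infty$ omits $z$, then $W_\infty(s)=z+e^{\gamma s+\gamma_0}$ by Hadamard's theorem. Letting $s\to+\infty$ shows that $\operatorname{Re}\gamma>0$. Letting $s\to-\infty$ shows that $|z|^{q_1}$ is the mass of the limit law at $0$, which is less than $1$. ∎

**Continuing across the unit circle.** With $P,Q$ as in (4), define
$$G(u)=u\Big(\frac{P'}P-\frac{Q'}Q\Big)(u)=\sum_{j\ge1}g_ju^j.$$
The coefficients $g_j$ are integers, because $P(0)=Q(0)=1$. We may assume $P\to P_\infty$ and $Q\to Q_\infty$ locally uniformly in the unit disc. None of these functions vanishes in $|u|<1/2$.

**Lemma 11.** *There is $\kappa>0$ such that eventually $g_j=0$ for all $j\in[\kappa\log\Lambda,\,2\kappa\log\Lambda]$.*

**Proof.** On compact subsets of $\Omega$ we have $R=O(\Lambda)$, and on $I$ we have $R=O(\Lambda e^{-ct})$. Since $\Omega$ is connected and $\log\Lambda=o(t)$, Lemma 3(a) gives $R=O(\Lambda^{-1})$ on compact subsets of $\Omega$. On such sets, by (10), $\alpha$ and $\beta$ differ from $P(1/W)$ and $Q(1/W)$ by $O(\Lambda^{-1/2})$. By Cauchy's estimate, so do their derivatives. Hence
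$$G(1/W)\,W'/W=-\psi'+O(\Lambda^{-1/2}),\tag{11}$$
locally uniformly in $\Omega$ away from the zeros of $(P_\infty Q_\infty)(1/W_\infty)$.

*Local continuations.* Let $1/4\le|u_0|\le1$. By Lemma 10 the equation $W_\infty=1/u_0$ has a solution, of multiplicity $m$, say. Take a closed disc $\mathcal O$ about it that contains no other solution and no zero of $W_\infty$. If $\Delta$ is a small enough open disc about $u_0$, then eventually, for every $u\in\Delta$, we have $|uW-1|\ge c$ on $\partial\mathcal O$ and the equation $W=1/u$ has $m$ solutions in $\mathcal O$. Define
$$\Psi(u)=-\frac1{2\pi i\,m}\oint_{\partial\mathcal O}\frac{\psi'(s)}{uW(s)-1}\,ds\qquad(u\in\Delta).$$
This function is holomorphic, and $|\Psi|\le\Lambda^{o(1)}$.

Call $u$ *exceptional* if it is a zero of $P_\infty Q_\infty$ or one of the finitely many critical values of $1/W_\infty$ on $\mathcal O$. For non-exceptional $u\in\Delta$ with $|u|<1$, the $m$ solutions are eventually simple and lie in $\Omega$. By the residue theorem, $\Psi(u)$ is the average of $-\psi'W/W'$ over them. Thus (11) gives
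$$\Psi=G+O(\Lambda^{-1/2}),\tag{12}$$
locally uniformly on the non-exceptional part of $\Delta\cap\{|u|<1\}$.

*Gluing.* Finitely many such discs $\Delta_i$, with functions $\Psi_i$, cover an annulus $1/4\le|u|\le1+\delta$ for some $\delta>0$. Their centres lie in the closed unit disc, so every nonempty intersection $\Delta_i\cap\Delta_k$ meets the open unit disc. By (12) and Lemma 3(a), $\Psi_i-\Psi_k=O(\Lambda^{-c})$ on any fixed compact subset of this intersection.

Take a smooth partition of unity $\chi_i$ on a neighbourhood of the annulus, with $\chi_i$ compactly supported in $\Delta_i$. Let $\Phi=\sum_i\chi_i\Psi_i$. Then $|\Phi|\le\Lambda^{o(1)}$. At a point of the annulus where $\chi_k\ne0$,
$$\bar\partial\Phi=\sum_i(\Psi_i-\Psi_k)\,\bar\partial\chi_i=O(\Lambda^{-c}).$$
Choose a circle about $0$ with radius in $(1/4,1/2)$ and no exceptional points. On it, $\Phi=G+O(\Lambda^{-1/2})$. In Cauchy's formula for $g_j$ on this circle, replace $G$ by $\Phi$ and move the contour to $|u|=1+\delta$ using Green's theorem. This gives, uniformly in $j$,
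$$|g_j|\le\Lambda^{o(1)}(1+\delta)^{-j}+C\,4^j\Lambda^{-c}.$$
For small enough $\kappa$, both terms tend to $0$ on the stated range. Since $g_j$ is an integer, it vanishes there. ∎

**Which coefficients can vanish.** The next lemma is an instance of the classical Gauss congruences for Euler products.

**Lemma 12.** *If $J<\infty$, then $g_J\ne0$ and $g_{mJ}\ne0$ for every prime $m$.*

**Proof.** The integer series $P/Q=1\pm u^J+\cdots$ has a formal factorization $\prod_{n\ge J}(1-u^n)^{-e_n}$, with integers $e_n$ and $e_J=\pm1$. Hence $g_j=\sum_{n\mid j,\ n\ge J}ne_n$, and $g_J=\pm J$. Let $m^v$ be the largest power of $m$ dividing $J$. Every divisor of $mJ$ that exceeds $J$ is a multiple of $m^{v+1}$. Therefore $g_{mJ}\equiv\pm J\not\equiv0\pmod{m^{v+1}}$. ∎

**Proof of Lemma 9.** Suppose $J\le2\kappa\log\Lambda$. By Bertrand's postulate, the interval in Lemma 11 contains either $J$ or $mJ$ for some prime $m$. This contradicts Lemma 12. So $J>2\kappa\log\Lambda\to\infty$.

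On $I$ we have $0<1/W\le1-c$, and on this range of arguments $P,Q\ge1$. Writing
$$G=u\,\frac{(P-Q)'Q-(P-Q)Q'}{PQ},$$
we see that $G(1/W)=O(\Lambda^{-c})$ on $I$. By (11), $Z=O(\Lambda^{-c})$ on $I$, and by (8), $Z\to0$ locally uniformly. Thus $M=O(1)$. The integer in (9) tends to $0$, so eventually $q_1a=q_2b$. ∎

### 3.1 Extension to Unknown Success Probabilities

For binomial and negative binomial mixtures, neither qualification in Theorem 8 is needed. When $p$ is bounded away from $0$ and $1$, we recover the bounds of Krishnamurthy et al. (2020) without knowing $p$. The proof is in the appendix.

**Theorem 13 (Learning binomial and negative binomial mixtures).** *Let $A\subseteq\{1,\dots,N\}$ and $p\in[\eta,1-\eta]$ be unknown. Then $\exp(O(N^{1/3}))$ samples from $\frac1{|A|}\sum_{n\in A}\mathrm{Bin}(n,p)$ identify $A$ with probability at least $1-e^{-N}$. The same holds for $\frac1{|A|}\sum_{n\in A}\mathrm{NB}(n,p)$.*

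## A Omitted Proofs

### A.1 Proof of Theorem 2

**Part (a).** Give power series $f=\sum_nf_nw^n$ the norm $\|f\|=16\sup_n2^n(n+1)^2|f_n|$. The series of finite norm form a Banach algebra, because
$$\sum_{i+j=n}(i+1)^{-2}(j+1)^{-2}\le16(n+1)^{-2}.$$
Let $Y(w)=\sum_{n\ge1}2^{-n}(n+1)^{-2}(w^n-1)$, so that $\|Y\|=16$. For $N/2\le a<N$ put
$$\phi_a(y)=\frac aN\log(1+y)+\frac1N\log\Big(1+\frac y2\Big).$$
These functions are uniformly bounded on $|y|\le1/2$, vanish at $0$, and satisfy $\phi_a'(0)\in[1/2,1]$. Their local inverses $h_a$ are therefore holomorphic and uniformly bounded on a disc of absolute radius. They have real coefficients, and $h_a'(0)\in[1,2]$.

For a small absolute $\varepsilon>0$, define $f_a=1+h_a(\varepsilon Y)$. Then
$$\|f_a-1-h_a'(0)\varepsilon Y\|=O(\varepsilon^2).$$
The constant coefficient of $f_a$ is $1-O(\varepsilon)$. For $n\ge1$, its $n$th coefficient lies between $\varepsilon/2$ and $3\varepsilon$ times $2^{-n}(n+1)^{-2}$. Also $f_a(1)=1$. So $f_a$ is the probability generating function of a law $\nu_a$, and for small absolute $\eta$ this law lies in $\mathcal E_\eta$ and has variance at least $\eta$.

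The generating function of $\mathcal M(\{a,a+1\},\nu_a)$ is
$$f_a^{\,a}\,\frac{1+f_a}2=\exp\big(N\phi_a(h_a(\varepsilon Y))\big)=\exp(N\varepsilon Y),$$
which does not depend on $a$.

**Part (b).** This is a standard counting argument. Let $L=c_0N^{1/3}$, and consider the nonempty sets of integers in $(N/2,N]$. The corresponding mixtures live on $\{0,\dots,N\}$. Their characteristic functions have modulus at most $e^{-N\omega^2/16}$ for $|\omega|\le\pi$.

Only $O(\sqrt{NL})$ of the $N+1$ discrete Fourier frequencies can therefore carry a coefficient larger than $e^{-L}$. Rounding these coefficients to precision $e^{-L}$ splits the sets into $\exp(O(\sqrt NL^{3/2}))$ classes, which is at most $2^{N/4}$ for small $c_0$. Some class has at least $2^{N/5}$ members. By Fourier inversion, their mixtures are pairwise within $O(Ne^{-L})$ in total variation.

With $e^{L/2}$ samples from one member, the list must thus contain each member of the class with probability at least $2/3-o(1)$. Its expected size is at least $2^{N/5-1}$. A proportionality class has at most $N$ members in $\{0,\dots,N\}$, so this also rules out learning $A/\gcd(A)$ from that many samples. ∎

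### A.2 Proof of Theorem 13

By Section 2.3, it suffices to prove $d_K\ge\exp(-CN^{1/3})$ whenever $A\ne B$, uniformly in the two success probabilities $p_1,p_2$.

**Bounded $N$.** By continuity and compactness, we only need the two mixtures to differ. For binomials, assume $\gamma=p_2/p_1\le1$. Equality of the mixtures means
$$\frac1{|A|}\sum_{n\in A}z^n=\frac1{|B|}\sum_{n\in B}(1-\gamma+\gamma z)^n.$$
Setting $z=0$ gives $\gamma=1$, and then $A=B$. For negative binomials, the probability generating function has its only pole at $1/p$. So again $p_1=p_2$ and $A=B$.

It remains to show that every collapsing sequence has $A=B$ along a subsequence.

**Binomial.** The base laws lie in $\mathcal B_{\eta/2,1}$. The zeros of $1-p+pe^s$ are simple, so the proof of Lemma 9 gives $q_1=q_2=1$. Lemma 6 gives $A=B$.

**Negative binomial.** The base laws are geometric, with $U(s)=(1-p_1)/(1-p_1e^s)$, and they lie in $\mathcal E_{\eta'}$ for some $\eta'=\eta'(\eta)$. The functions $u=1/U$ and $v=1/V$ satisfy
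$$v=1-\gamma+\gamma u,\qquad\gamma=\frac{p_2(1-p_1)}{p_1(1-p_2)}\asymp1.$$
Therefore
$$\frac{d\psi}{du}=\frac{a(1-\gamma)+(a-b)\gamma u}{uv}.$$
The numerator is linear in $u$, and $|u|,|v|,|du/ds|\asymp1$ on $|s|\le2\rho$. Estimate (7) uses only Lemma 4, so it holds here too. With equivalence of norms it gives $M=O(1)$, and hence $a(1-\gamma)=O(1)$ and $a-b=O(1)$. In particular $\gamma\to1$.

Pass to a subsequence on which $a-b$ equals a fixed integer $k$, $a(1-\gamma)\to\kappa$, and $p_1,P_A,P_B$ converge. Write $P_\infty,Q_\infty$ for the limits of $P_A,P_B$. By Lemma 4(b), $R\to0$ on $[\rho/2,\rho]$. Hence
$$\frac{P_\infty'}{P_\infty}(u)-\frac{Q_\infty'}{Q_\infty}(u)=\frac\kappa{u^2}+\frac ku$$
on an interval, and so as meromorphic functions on the unit disc. The left side is regular at $0$, which forces $\kappa=k=0$ and $P_\infty=Q_\infty$. Thus $a=b$ and $J\to\infty$, and Lemma 6 with $q_1=q_2=1$ gives $A=B$. ∎
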